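# A Short Proof of a Corrected Sample Size Bound for Linear Code Interpolation from Noisy Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rampone (1995) stated that a certain number $P$ of noisy patterns lets majority-vote identify a binary linear code with tolerance $\eta$ and failure probability $\delta$. That statement is false for very small $\delta$, so it cannot be proved in its printed generality. A corrected bound, valid for all $\eta,\delta\in(0,1/2)$, is proved here by a short counting argument. As in the original proof, the clusters are given and consist of noisy copies of a single codeword. If the code has at most $L_s$ words, $L_s$ being Rampone's estimate, the bound yields his conclusion with $P$ unchanged on an explicit range that includes every $\delta\ge\eta^{\ln L_s-1}$.

**Keywords**—Linear code, Noisy data, Majority-vote, Sample size, Probably approximately correct identification.

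## 1. INTRODUCTION

A receiver listening to a binary symmetric channel may not know which code the sender uses. It can try to recover the code by grouping the received patterns into clusters and taking a componentwise majority in each cluster. Theorem 1 of Rampone [1] gives a number $P$ of patterns that should make the average error smaller than $\eta$ with probability at least $1-\delta$, once the clusters have been formed correctly.

We consider two questions.

QUESTION 1. Is there a direct proof of such a bound?

QUESTION 2. For which parameters are $P$ patterns enough?

The proof in [1] first fills every cluster, using the mean and variance of the coupon collector's time and a normal approximation. It then applies Hoeffding's inequality inside a cluster, makes a second normal approximation across the clusters, and solves a quadratic equation. We know of no other proof or correction. The second approximation is used as an exact inequality [1, (35)], and the resulting statement is too strong: as $\delta\to0$, $P$ grows at most like $\ln\ln(1/\delta)$, whereas the procedure can need order $\ln(1/\delta)$ patterns. **We therefore do not prove the theorem for all the printed parameters; we give a counterexample and prove a corrected version.**

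We keep the two assumptions of the original proof: each cluster consists of independent noisy copies of its codeword, and the number $L$ of codewords is at most the estimate $L_s$. Our proof uses one expectation and one count. It needs no limit theorem and no control of the cluster sizes. It gives a sample size valid for all $\eta,\delta\in(0,1/2)$. This size is at most $P$ on an explicit range that covers both experiments in which [1] computes $P$.

The tools are classical. The exponential moment method is Chernoff's [2]. It is applied to the error rate of majority-vote by Gao, Lu and Zhou [3], and Li and Yu [4] give exponential bounds for votes assigned at random. Bounding a tail by counting tuples of bad events is the method of Schmidt, Siegel and Srinivasan [5]; see also Linial and Luria [6]. Romanov, Bendory and Ordentlich [7] observe, for Gaussian mixtures, that an average loss avoids the coupon collector effect. Our contribution is to combine these ideas by pooling the votes of several clusters, and to correct [1].

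The paper is organized as follows. Section 2 fixes the model. Section 3 proves the bound, derives Rampone's estimate on the stated range, and gives the counterexample. Section 4 discusses clusters formed by nearest neighbor decoding.

## 2. DECODING AND QUANTIZATION

Let $C=\{\mathbf c_1,\dots,\mathbf c_L\}\subseteq\{0,1\}^N$ be a linear code, and let $d$ be the Hamming distance. We receive $n$ independent *patterns*. Each is a uniformly chosen codeword whose bits have been flipped independently with probability $\varepsilon\in[0,1/2)$.

Each pattern $\mathbf w$ has a *label* $H\in\{1,\dots,L\}$, and cluster $h$ consists of the patterns with label $h$. In [1], a pattern is related to the codeword whose Voronoi region contains it, and by convention it is then treated as a noisy copy of that codeword; see Section 2 and formula (28) there. This amounts to taking $H$ to be the index of the transmitted codeword, and we do so unless we say otherwise. Our upper bound uses only that the pairs $(\mathbf w,H)$ are independent and identically distributed, with

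$$\Pr(H=h)=\frac1L,\qquad \Pr(w_j\ne c_{h,j}\mid H=h)\le\varepsilon\qquad\text{for all }h,j. \tag{1}$$

One can also take $H$ to be the index of a nearest codeword, breaking ties uniformly at random. We call these *Voronoi labels*. They too are uniformly distributed, because translations by codewords preserve the model.

Each nonempty cluster gives one *reproduction vector* by componentwise majority-vote, with any rule for ties. These vectors $\mathbf w_1^*,\dots,\mathbf w_{L^*}^*$ form the codebook $C^*$. Its difference from $C$ is, as in [1],

$$D[C,C^*]=\frac1{NL^*}\sum_{i=1}^{L^*}\min_h d(\mathbf w_i^*,\mathbf c_h). \tag{2}$$

Throughout, $\eta,\delta\in(0,1/2)$, since Rampone's $P$ is not finite when either is zero. We set

$$\theta=\tfrac12(1-2\varepsilon)^2 .$$

## 3. PARAMETER ESTIMATION

### 3.1. Sample Size

**THEOREM 1.** *Assume (1), and set*

$$Q(L)=\frac1\theta\left(L\ln\frac2\eta+\min\Big\{L,\frac2\eta\Big\}\ln\frac1{2\delta}\right). \tag{3}$$

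*Then any $n\ge Q(L)$ patterns give*

$$\Pr(D[C,C^*]<\eta)\ge1-\delta. \tag{4}$$

PROOF. Call a pair $(h,j)$ *bad* if at least half of the patterns in cluster $h$ differ from $\mathbf c_h$ in component $j$. In particular, all $N$ pairs of an empty cluster are bad. Let $B$ be the number of bad pairs. The reproduction vector of cluster $h$ can differ from $\mathbf c_h$ only at bad pairs. Including the empty clusters can only raise the average number of bad pairs per cluster, so

$$D[C,C^*]\le\frac{B}{NL}. \tag{5}$$

Put $k=\lceil\eta L/2\rceil$, and fix pairs $(h_1,j_1),\dots,(h_k,j_k)$ in distinct clusters. Give a pattern with label $h_i$ the score $X=1$ if it differs from $\mathbf c_{h_i}$ in component $j_i$, and $X=-1$ if it does not. Give all other patterns the score $0$. With $\lambda=2(1-\varepsilon)>1$, condition (1) gives

$$\mathrm E\,\lambda^X\le1-\frac kL+\frac kL\left(\varepsilon\lambda+\frac{1-\varepsilon}{\lambda}\right)=1-\frac{k\theta}{L}\le e^{-k\theta/L}.$$

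If all $k$ pairs are bad, the $n$ independent scores have a nonnegative sum. Hence

$$\Pr(\text{all $k$ pairs are bad})\le\mathrm E\,\lambda^{X_1+\dots+X_n}\le e^{-k\theta n/L}. \tag{6}$$

Now count the sequences of $k$ bad pairs in distinct clusters. By (6), their expected number is at most $(NL)^ke^{-k\theta n/L}$. If $B\ge\eta NL$, there are at least $\eta NL$ choices for the first pair. There are at least $\eta NL-(k-1)N\ge\eta NL/2$ choices for each later pair, and so at least $2(\eta NL/2)^k$ sequences in all. By Markov's inequality,

$$\Pr(B\ge\eta NL)\le\frac12\exp\left(-\frac kL\Big(\theta n-L\ln\frac2\eta\Big)\right).$$

Since $k/L\ge1/\min\{L,2/\eta\}$, the right side is at most $\delta$ when $n\ge Q(L)$. The claim follows from (5). ∎

The proof bounds $B/(NL)$, which also charges for the codewords that were never observed. The quantity (2) ignores them.

### 3.2. Rampone's Estimate

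In [1], an estimate $L_s\ge1$ of the largest possible $L$ is computed from $N$ and $\varepsilon$ through the Hamming bound. The inequality $L\le L_s$ is assumed in the proof of Lemma 1 there. With $\phi$ the standard normal distribution function, set

$$z=\phi^{-1}(1-\delta),\qquad \gamma^*=\frac{2L_s\eta+z^2-z\sqrt{z^2+4L_s\eta(1-\eta)}}{2(L_s+z^2)},\qquad m=\frac1\theta\ln\frac1{\gamma^*}.$$

Here $m$ is the number $2l^*+1$ of [1]. Theorem 1 of [1] asserts (4) for the sample size

$$P=mL_s\ln L_s+4L_s\sqrt m. \tag{7}$$

The number $\gamma^*$ is the smaller root of $L_s(\eta-\gamma)^2-z^2\gamma(1-\gamma)$. This quadratic is positive at $0$ and $1$ and negative at $\eta$, and the product of its roots is $L_s\eta^2/(L_s+z^2)$. Therefore

$$\frac{L_s\eta^2}{L_s+z^2}\le\gamma^*\le\eta. \tag{8}$$

**COROLLARY 1.** *Assume (1) and $L\le L_s$. Then $Q(L_s)$ or more patterns always give (4). Rampone's $P$ patterns, rounded in either direction, give (4) whenever*

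$$2\delta\ge\left(\frac{2(\gamma^*)^{\ln L_s}}{\eta}\right)^{K},\qquad K=\max\Big\{1,\frac{\eta L_s}2\Big\}. \tag{9}$$

*Condition (9) holds if $\delta\ge\eta^{\ln L_s-1}$. In particular, it holds for all $\eta$ as soon as $\ln L_s\ge1+\log_2(1/\delta)$.*

PROOF. The function $Q$ is increasing, which gives the first claim. Taking logarithms shows that (9) is the inequality $mL_s\ln L_s\ge Q(L_s)$. Since $m>1$, the second term of (7) exceeds $1$ and absorbs the rounding.

If $\delta\ge\eta^{\ln L_s-1}$, then by (8) the base in (9) is at most $2\delta<1$, and (9) follows from $K\ge1$. The last claim follows from $\eta<1/2$. ∎

Thus, for each fixed $\delta$, Rampone's theorem holds under its own assumptions and with its own formulas once $L_s$ is large enough. The threshold does not depend on $N$, $\varepsilon$, $\eta$ or the code.

EXAMPLE 1. Tests 2 and 3 of [1] use Reed–Muller codes and $\delta=0.1$. Both satisfy (9).

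| Code | $\varepsilon$ | $\eta$ | $L_s$ | $\eta^{\ln L_s-1}$ | $P$ in [1] | $\lceil Q(L_s)\rceil$ |
|---|---|---|---|---|---|---|
| RM(1,3) | 0.09 | 0.01 | 16 | $<3\cdot10^{-4}$ | 1231 | 329 |
| RM(1,5) | 0.17 | 0.1 | 512 | $<6\cdot10^{-6}$ | 43177 | 7191 |

For the second row, (8) shows that (9) holds for every $\delta\ge10^{-126}$.

### 3.3. Very Small Failure Probability

We now show that some restriction on $\delta$ is unavoidable. This subsection is not needed for the proofs above. The assumption on the minimum distance is the one made in Section 2 of [1].

**THEOREM 2.** *Let $C$ have $L\ge2$ words and minimum distance at least $2E+1$, where $E\ge N\varepsilon>0$ is an integer. Let $\eta\le\varepsilon/2$ and $k=\lceil\eta L/\varepsilon\rceil$. With either transmitted or Voronoi labels, for every $n\ge1$,*

$$\Pr(D[C,C^*]\ge\eta)\ge\left(\frac{\varepsilon^N}{L}\right)^k4^{-kn/L}. \tag{10}$$

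*Consequently, for fixed $C,\varepsilon,\eta$ and all sufficiently small $\delta$, (4) requires*

$$n\ge\frac\varepsilon6\min\Big\{L,\frac2\eta\Big\}\ln\frac1\delta, \tag{11}$$

*and it fails for every $n\le\lceil P\rceil$.*

PROOF. Since $L$ is even, $k\le L/2$. Fix an error pattern $\mathbf y$ of weight $E$. Consider the event that, for $t\le\min\{n,k\}$, pattern $t$ is $\mathbf c_t+\mathbf y$ and was sent as $\mathbf c_t$, while all later patterns have labels greater than $k$. Its probability is at least

$$(\varepsilon^N/L)^k(1-k/L)^n,$$

and $1-x\ge4^{-x}$ on $[0,1/2]$.

On this event, each of the first $\min\{n,k\}$ patterns is alone in its cluster, under either labelling. It is therefore a reproduction vector, and its distance from $C$ is exactly $E$. If $n<k$, then $D[C,C^*]=E/N\ge\eta$. Otherwise $D[C,C^*]\ge kE/(NL)\ge\eta$. This proves (10).

By (10), the conclusion (4) forces $n\ge\frac{L}{k\ln4}\ln\frac1\delta-O(1)$ as $\delta\to0$. We have

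$$\frac Lk\ge\frac12\min\Big\{L,\frac\varepsilon\eta\Big\}\ge\frac\varepsilon4\min\Big\{L,\frac2\eta\Big\},$$

and $4\ln4<6$, which gives (11). Finally, the Gaussian tail bound $\delta\le e^{-z^2/2}$ and (8) give $P=O(\ln\ln(1/\delta))$. ∎

For these codes and tolerances, the coefficient of $\ln(1/\delta)$ in (3) is thus optimal for majority-vote, up to a factor depending only on $\varepsilon$.

EXAMPLE 2. Take the first row of Example 1, where $N=8$, $E=1$, $L=L_s=16$ and $k=2$. Choose $\delta=1-\phi(30)\le e^{-450}$. By (8), $m<39.44$ and $P<2152$. For every $n\le2152$, (10) gives a failure probability of at least

$$(0.09^8/16)^2\,4^{-269}>e^{-418}>\delta .$$

This contradicts Theorem 1 of [1] as printed.

## 4. CLUSTERING

Voronoi clusters do not consist exactly of independent noisy copies of a codeword. However, Theorem 1 needs no independence between components, so the convention of [1] can often be dropped. Call $C$ *transitive* if the coordinate permutations that preserve it act transitively on the coordinates. Cyclic codes and Reed–Muller codes are transitive, and so are all the codes tested in [1].

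**LEMMA 1.** *Use Voronoi labels.*

*(a) If $C$ is transitive, then (1) holds.*

*(b) If $C$ has minimum distance at least $2E+1$, then (1) holds with $\varepsilon$ replaced by $\varepsilon'=\varepsilon+(1-2\varepsilon)p$. Here $p$ is the probability of more than $E$ channel errors among $N-1$ bits.*

The proof is in the Appendix. In case (a), Theorem 1 and Corollary 1 apply to Voronoi clusters without change. In case (b), if $p<1/2$, Theorem 1 applies with $\theta$ replaced by $(1-2p)^2\theta$.

Like Theorem 1 of [1], these results take the clusters as given. They do not analyze the heuristics proposed there for finding them.

## 5. CONCLUSIONS

Under condition (1), majority-vote reaches tolerance $\eta$ with probability at least $1-\delta$ from $Q(L)$ patterns. The proof pools the votes of several clusters and counts sequences of bad pairs, which replaces the coupon collector lemma and both normal approximations of [1].

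For $L\le L_s$, Rampone's sample size is sufficient under (9). In the setting of Theorem 2 it is insufficient for all small enough $\delta$. We have not determined the exact boundary between the two cases. The size $Q(L_s)$ can be used in both.

## APPENDIX

PROOF OF LEMMA 1. Write $\hat{\mathbf c}=\mathbf c_H$. The joint law of $(\mathbf w,\hat{\mathbf c})$ is invariant under adding the same codeword to both vectors. Hence $H$ is uniform, and $\Pr(w_j\ne c_{h,j}\mid H=h)$ does not depend on $h$. It therefore equals $p_j=\Pr(w_j\ne\hat c_j)$.

(a) By transitivity, all the $p_j$ are equal. The word $\hat{\mathbf c}$ is at least as close to $\mathbf w$ as the transmitted codeword is. So $Np_j=\mathrm E\,d(\mathbf w,\hat{\mathbf c})\le N\varepsilon$.

(b) Condition on the transmitted codeword and on the errors outside component $j$. Two received words remain possible, with probabilities $1-\varepsilon$ and $\varepsilon$. If one of them differs in component $j$ from one of its nearest codewords, then the other is strictly closer to $C$. This cannot happen for both, so the conditional probability of $w_j\ne\hat c_j$ is at most $1-\varepsilon$.

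If there are at most $E$ errors outside component $j$, the received word with no error at $j$ is decoded correctly. The conditional probability is then at most $\varepsilon$. Therefore $p_j\le(1-p)\varepsilon+p(1-\varepsilon)=\varepsilon'$. ∎
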